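# Training KAMA-NNs: exponential lower bounds for noisy learning of low-dimensional rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

KAMA-NNs replace a dense $d\times d$ layer by a product of $k=O(d\log d)$ Givens rotations with random planes and learned angles. We show that such a layer is exponentially hard to train under noise, even when the target is a KAMA matrix with the same, known planes. Fix $\epsilon>0$, let $k\ge C(\epsilon)\,d\log d$, and let the angles of the target be uniformly random. For linear layers and gradients with adversarial errors of size $d^{(\nu-1)/2}$, $0<\nu\le1$, every algorithm needs $\exp(d^{\nu-\epsilon})$ queries. About as many suffice to learn an unstructured layer. For $k=d^{1+o(1)}$ and Lipschitz activations, gradient descent with injected Gaussian noise needs $\exp(d^{1-\epsilon})$ steps at inverse temperatures up to $d^{1/2-\epsilon}$. For linear layers with optimal renormalization scalars, simulated annealing from a uniform start needs as many steps at inverse temperatures up to $d^{1-\epsilon}$. The bounds are unconditional, but they do not cover noiseless gradient descent. They follow from a new inequality for Kac's walk with frozen planes: outside one event of vanishing probability, all its linear statistics have Haar-like tails, up to a factor $d^\epsilon$, down to probabilities $\exp(-d^{1-\epsilon})$.

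## 1 Introduction

Products of low-dimensional rotations are a common way to compress linear maps. They have been used to approximate Hessians [Mathieu and LeCun, 2014], to speed up basis transforms [Frerix and Bruna, 2019] and to reduce dimension [Jain et al., 2022]. The KAMA-NNs of [Choromanski et al., 2019] use them in two ways. In the non-adaptive setting, $O(d\log d)$ random rotations imitate a random orthogonal layer. In the adaptive setting, the planes stay random and the angles are trained.

However, the guarantee given there for learning (their Theorem 3) concerns only convergence to a stationary point. It is natural to ask for more. A layer with $O(d\log d)$ parameters should at least learn the targets that it represents exactly. It should also tolerate noisier gradients than a layer with $d^2$ parameters.

We show here that both hopes fail in three standard models of noisy training. The cause is the mixing that makes the non-adaptive setting work. Beyond a constant multiple of $d\log d$ rotations, a random target has almost no correlation with any of exponentially many matrices chosen in advance, even by someone who knows its planes.

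Our contributions are the following:

- In Section 2 we define the training problem, and in Section 3 we review earlier work on mixing and hardness.
- In Section 4 we give a concentration inequality for random KAMA matrices. It implies that all their submatrices have Haar-like norms, up to a factor $d^\epsilon$.
- In Section 5.1 we determine the exponent of the query complexity of learning a linear layer from inexact gradients. It is the same as for an unstructured layer.
- In Sections 5.2 and 5.3 we prove exponential lower bounds for noisy gradient descent and simulated annealing. They hold in ranges of temperatures where the Gibbs measure already fits the target.

The main proofs are in the Appendix.

## 2 KAMA layers and the training problem

Let $e_1,\dots,e_k$ be independent uniformly random pairs of coordinates, called *planes*. Let $\mathbf G_e^\theta$ be the Givens rotation by $\theta$ in the plane $e$, and put
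$$\mathbf G(\theta)=\mathbf G_{e_k}^{\theta_k}\cdots\mathbf G_{e_1}^{\theta_1}.$$
The *teacher* is $\mathbf Q=\mathbf G(\theta^*)$, where $\theta^*$ is uniform on the torus $(\mathbb R/2\pi\mathbb Z)^k$ and independent of the planes. Thus $\mathbf Q$ is Kac's walk of length $k$. The *student* knows the planes and computes $f(\mathrm{diag}(\mathbf s)\mathbf G(\theta)\mathbf x+\mathbf b)$. Here $\mathbf s$ holds the renormalization scalars, $\mathbf b$ is a bias and $f$ is a 1-Lipschitz activation. The loss is
$$F(\theta,\mathbf s,\mathbf b)=\tfrac12\,\mathbb E_{\mathbf x\sim\mathcal N(0,\mathbf I_d)}\big\|f(\mathrm{diag}(\mathbf s)\mathbf G(\theta)\mathbf x+\mathbf b)-f(\mathbf Q\mathbf x)\big\|^2 .$$
Its minimum is zero. A *linear layer* has $f(x)=x$ and $\mathbf b=0$.

**Notation:** We write $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^\top\mathbf B)$, and $\mathbb P_e$ for probability conditional on the planes. The measure $d\theta$ is the uniform probability measure on the torus. Logarithms are natural, and "whp" means with probability tending to one as $d\to\infty$.

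**Measuring progress:** Let $v_i(\theta)$ be the inner product of the $i$th rows of $\mathbf G(\theta)$ and $\mathbf Q$. The *alignment* is $\Psi(\theta)=\sum_i v_i(\theta)^2$, so that $\Psi(\theta^*)=d$.

The contribution of neuron $i$ to $F$ depends on $\theta$ only through the cross term $-\sum_j a_ja_j'v_i^j$. Here $a_j$ and $a_j'$ are the orthonormal Hermite coefficients of $f(s_i\,\cdot+b_i)$ and $f$. Since $\sum_j ja_j^2\le s_i^2$ and $\sum_j j(a_j')^2\le1$, the derivative of this term in $v_i$ is at most $|s_i|$ in absolute value. At $v_i=0$ the two neurons are independent. Hence, for $\|\mathbf s\|_\infty\le B$ and $\xi\sim\mathcal N(0,1)$,
$$F\ge\tfrac d2\,\mathrm{Var}f(\xi)-B\sqrt{d\,\Psi(\theta)}.\tag{1}$$
So a student with alignment $o(d)$ is asymptotically no better than a constant predictor.

## 3 Mixing and hardness of products of rotations

Kac's walk randomizes one vector in $O(d\log d)$ steps [Pillai and Smith, 2017]. Randomizing the whole matrix takes $\Theta(d^2)$ steps [Liu, 2026, Jiang, 2026]. Between these scales it gives fast Johnson-Lindenstrauss transforms [Jain et al., 2022], and it is conjectured to be pseudorandom after $d\,\mathrm{polylog}(d)$ steps [Vaikuntanathan and Zamir, 2026]. Experiments in [Frerix and Bruna, 2019] suggest that planted products with unknown planes become hard to factor at around $d\log d$ rotations.

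The closest rigorous result known to us is that of [Pillai et al., 2026]. It shows that polynomials of degree $p$ cannot distinguish the walk from a Haar matrix after $\tilde O(dp^2)$ steps, where the planes are averaged out. Our setting needs more. The student knows the planes, and a tail bound $e^{-t}$ corresponds to moments of degree about $t$. We need $t=d^{1-\epsilon}$ after only $O(d\log d)$ steps. Remark 1 shows that ordinary moments of this degree are then far too large.

The passage from concentration to hardness follows known patterns. Inexact gradients are correlational statistical queries [Kearns, 1998, Bshouty and Feldman, 2002, Shamir, 2018]. Entropic barriers for Markov chains go back to [Jerrum, 1992]; see also [Ben Arous et al., 2020, Bandeira et al., 2022, Chen et al., 2023]. Flat landscapes caused by mixing are known for quantum circuits as barren plateaus [McClean et al., 2018]. There the gradients are exponentially small. Here the ambient dimension is only $d^2$, and the exponential bounds have to come from large deviations.

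## 4 Random KAMA-NNs

For a Haar rotation $\mathbf U$ and a fixed $\mathbf A$, the statistic $\langle\mathbf A,\mathbf U\rangle$ is subgaussian at scale $\|\mathbf A\|_F/\sqrt d$. Our main technical result is an analogue for $O(d\log d)$ rotations.

**Theorem 1** (concentration with frozen planes)**.** *For every $\epsilon\in(0,1)$ there is $C$ such that the following holds for $k\ge Cd\log d$. There is an event $\mathcal G$, determined by the planes and $\theta^*$, with $\mathbb P(\mathcal G)\to1$, such that for every choice of planes, every $\mathbf A\in\mathbb R^{d\times d}$ and every $1\le t\le d^{1-\epsilon}$,*
$$\mathbb P_e\Big(\mathcal G\ \text{ and }\ |\langle\mathbf A,\mathbf Q\rangle|>d^{\epsilon}\sqrt{t/d}\,\|\mathbf A\|_F\Big)\le d^{-t}.\tag{2}$$

The event $\mathcal G$ does not depend on $\mathbf A$, so (2) permits union bounds over exponentially many matrices.

**Remark 1.** *The event $\mathcal G$ cannot be dropped. For $k=O(d\log d)$, whp only $n=O(\log d)$ planes contain the first coordinate. If their angles are all at most $1/(4n)$ in absolute value, then $\mathbf Q_{11}\ge3/4$. This has probability $\exp(-O(\log d\log\log d))$.*

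Let $\|\mathbf Q\|_{(q)}$ be the largest operator norm of a submatrix with at most $q$ rows and at most $q$ columns.

**Corollary 1** (all submatrices)**.** *For every $\epsilon>0$ there is $C$ such that, for $k\ge Cd\log d$, whp $\|\mathbf Q\|_{(q)}\le d^\epsilon\sqrt{q/d}$ for all $1\le q\le d$.*

Entrywise bounds give nothing here once $q$ exceeds $\sqrt d$. The same barrier appears in analyses of repeated sign randomization [Ailon and Liberty, 2009, Ailon and Rauhut, 2014].

We pass it by proving the theorem and the corollary together. A short piece of the walk is sparse, so except with probability $d^{-t}$ it acts typically on all but slightly more than $t$ rows. The typical rows give the Haar bound. If submatrices have small norms, then the exceptional rows carry little mass, and a fresh piece of the walk can deal with them. This proves (2) in a range of $t$, which in turn controls larger submatrices.

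## 5 Learning KAMA-NNs

### 5.1 Inexact gradients

A *$\tau$-oracle* answers a query $\mathbf A$ with $\|\mathbf A\|_F\le1$ by a number within $\tau$ of $\langle\mathbf A,\mathbf Q\rangle$. Consider a linear layer with bounded scalars. One query gives any partial derivative of $F$ to accuracy $O(\tau)$. Two queries give, to the same accuracy, the change in the loss along any one Givens rotation. The model therefore contains back-propagation and Givens coordinate descent (Algorithm 1 of [Choromanski et al., 2019]) when these are run with errors of order $\tau$. It also lets the learner change the planes or use any other architecture.

**Theorem 2** (query complexity)**.** *Fix $0<\epsilon<\nu\le1$ and let $\tau=d^{(\nu-1)/2}$.*

1. *There is $C$ such that, for $k\ge Cd\log d$, some $\tau$-oracle has the following property. Every randomized algorithm that knows the planes and makes at most $\exp(d^{\nu-\epsilon})$ queries whp outputs a matrix $\mathbf M$ with $\|\mathbf M-\mathbf Q\|_F^2\ge d-\tau^2$.*
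2. *With any $\tau$-oracle, $\exp(d^{\nu+o(1)})$ queries suffice to learn an arbitrary matrix to squared error $o(d)$.*
3. *If $\nu<1$ and $k\le\frac{1-\nu}{8}d\log d$, then whp $d^2$ queries suffice to learn $\mathbf Q$ to squared error $o(d)$.*

The zero matrix has squared error $d$. By parts 1 and 2, compressing $d^2$ parameters to $Cd\log d$ does not change the exponent at any of these noise levels. By part 3, the order $d\log d$ at which hardness begins is optimal for $\nu<1$.

### 5.2 Noisy gradient descent

We now replace adversarial errors by random ones. Fix $B\ge1$, let $0<\sigma\le1$, and consider the iteration
$$\theta_{n+1}=\theta_n+\mathbf u_n+\sigma\boldsymbol\xi_n,\qquad \|\mathbf u_n\|\le\frac{\beta\sigma^2}{2}\max_{m\le n}\|\nabla_\theta F(\theta_m,\mathbf s_m,\mathbf b_m)\|.\tag{3}$$
The $\boldsymbol\xi_n$ are fresh standard Gaussian vectors. The update $\mathbf u_n$, the scalars $\mathbf s_n\in[-B,B]^d$ and the bias $\mathbf b_n$ may depend arbitrarily on the past and on the teacher. The initial point $\theta_0$ is independent of $\theta^*$ given the planes.

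The choice $\mathbf u_n=-\frac12\beta\sigma^2\nabla_\theta F$ is the Langevin algorithm at inverse temperature $\beta$, with a step size that may be arbitrarily small. Averaging past gradients, as in momentum methods, is also allowed.

**Theorem 3** (noisy gradient descent)**.** *For every $\epsilon\in(0,1/2)$ there is $C$ such that the following holds. If $Cd\log d\le k\le d^{1+o(1)}$ and $\beta\le d^{1/2-\epsilon}$, then whp the iteration (3) satisfies $\Psi(\theta_n)\le d^\epsilon$ for all $n\le\exp(d^{1-\epsilon})$.*

### 5.3 Simulated annealing with optimal scalars

For a linear layer the best scalars are $s_i=v_i(\theta)$, and the resulting loss is $F^*(\theta)=(d-\Psi(\theta))/2$. Start from a uniform $\theta_0$, independent of the teacher. At step $n$, draw a proposal $\theta'$ from any Markov kernel that is reversible for $d\theta$. Accept it with probability $\min\{1,e^{-\beta_n(F^*(\theta')-F^*(\theta_{n-1}))}\}$. The proposal may change any number of angles, and the schedule $0\le\beta_1\le\beta_2\le\cdots$ is deterministic.

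**Theorem 4** (simulated annealing)**.** *For every $\epsilon\in(0,1)$ there is $C$ such that the following holds. If $k\ge Cd\log d$ and all $\beta_n\le d^{1-\epsilon}$, then whp $\Psi(\theta_n)\le d^\epsilon$ for all $n\le\exp(d^{1-\epsilon})$.*

**The noise itself is not the obstacle:** Both $F^*(\theta)$ and $F(\theta,\mathbf 1,0)$ are at most
$$\tfrac12\|\mathbf G(\theta)-\mathbf Q\|_F^2\le\Big(\sum_g|\theta_g-\theta_g^*|\Big)^2.$$
So both are at most $1$ on a box of measure $(\pi k)^{-k}$. The Gibbs measure of either loss therefore gives mass at most $(\pi k)^ke^{-\beta(\alpha d-1)}$ to losses above $\alpha d$. It concentrates on loss $o(d)$ as soon as $\beta\gg(k/d)\log k$. For $k=O(d\log d)$, this requires only $\beta\gg\log^2d$. Theorems 3 and 4 thus describe an accurate equilibrium that takes exponential time to reach. For Theorem 4 this regime is non-empty up to $k=d^{2-2\epsilon}$.

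**Comparison with baselines:** An unstructured linear layer has equilibrium loss $d^2/(2\beta)$, so it needs $\beta\gg d$. Theorem 4 shows that annealing a KAMA layer does not improve this exponent in subexponential time. For $k=d^{1+o(1)}$, exhaustive search over a grid of angles takes $\exp(d^{1+o(1)})$ evaluations. The running times in Theorems 3 and 4 are therefore close to those of exhaustive search.

## 6 Conclusions

We showed that random KAMA matrices with $O(d\log d)$ rotations have nearly Haar-like linear statistics far into the tails, even when their planes are known. Consequently they are exponentially hard to learn in three models of noisy training. For inexact gradients, the exponent of the query complexity and the order of the critical number of rotations are both optimal.

The results concern random teachers and the population loss. They do not contradict the success of KAMA policies on particular tasks, but they show that exact representability is not enough to explain it. We have no lower bound for noiseless gradient descent, for plain minibatch training, or for temperatures below the stated ranges.

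## Appendix A: Proofs for Section 4

Throughout, $d$ is large in terms of the fixed constants; for smaller $d$ we take $\mathcal G$ to be empty. A *walk* is a product of Givens rotations with independent uniform planes and angles. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. We write $\mathbf P_S$ for the projection onto the coordinates in $S$, and $\circ$ for the entrywise product.

We use Hoeffding's inequality: for independent uniform signs $\zeta_i$,
$$\mathbb P\Big(\Big|\sum_i\zeta_ia_i\Big|>\lambda\|\mathbf a\|\Big)\le2e^{-\lambda^2/2}.$$
We also use that the unit ball or sphere of a $q$-dimensional normed space has a $\frac12$-net of size at most $5^q$ and a $\frac14$-net of size at most $9^q$. The norm of a linear form is at most twice its maximum absolute value on a $\frac12$-net. The same holds for a bilinear form on a pair of $\frac14$-nets.

### A.1 Five lemmas

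**Lemma 1** (sign symmetry)**.** *Condition on the planes of a walk $\mathbf W$. For every sign matrix $\mathbf D$, the matrix $\mathbf{DWD}$ has the law of $\mathbf W$. If the planes form a connected graph on all $d$ coordinates and $\det\mathbf D=1$, then $\mathbf{WD}$ also has the law of $\mathbf W$.*

*Proof.* Conjugation by $\mathbf D$ replaces each angle by itself or by its negative. This proves the first claim. Adding $\pi$ to an angle inserts the sign matrix $\mathbf E$ that flips the two coordinates of its plane. Moving $\mathbf E$ to the right end of the product only changes the signs of some angles. So $\mathbf{WE}$ has the law of $\mathbf W$. For a connected graph, these matrices $\mathbf E$ generate all sign matrices of determinant one. ∎

**Lemma 2** (long walks are flat)**.** *Fix an integer $p\ge1$. A walk $\mathbf W$ of length $k\ge2pd\log d$ satisfies $\mathbb E\,\mathbf W_{ij}^{2p}=O(d^{-p})$ for all $i,j$.*

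*Proof.* The transition operator of Kac's walk on $L^2(SO(d))$ is an average of orthogonal projections. Its spectral gap is $\frac{d+2}{2d(d-1)}\ge\frac1{2d}$ [Maslen, 2003]. Apply this in the representation $(\mathbb R^d)^{\otimes2p}$. The moment differs from its Haar value by at most $e^{-k/(2d)}\le d^{-p}$, and the Haar value is at most $(2p-1)!!\,d^{-p}$. ∎

**Lemma 3** (short walks are sparse)**.** *Fix $\alpha>0$ and let $k\le\frac\alpha4d\log d$. Whp the planes confine the nonzero entries of the walk, for all angles, to a pattern with at most $d^\alpha$ positions in each row and column.*

*Proof.* Start with one coordinate. Go through the planes in order, adding a plane to the current set whenever it meets the set. The final set contains the support of the corresponding column.

A set of size $N$ grows by one with probability at most $2N/d$. This multiplies $N(N+1)\cdots(N+p-1)$ by $1+p/N$. So the final size satisfies
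$$\mathbb EN^p\le p!\,(1+2p/d)^k\le p!\,d^{p\alpha/2}.$$
With $p=\lceil4/\alpha\rceil$ we get $\mathbb P(N>d^\alpha)=O(d^{-2})$. For rows, reverse the order of the planes. A union bound finishes the proof. ∎

For $\mathbf V,\mathbf X\in\mathbb R^{d\times d}$, call a row index $i$ *exceptional for* $(\mathbf V,\mathbf X)$ if, for some $j$,
$$(\mathbf{VX})_{ij}^2>8\log d\sum_l\mathbf V_{il}^2\mathbf X_{lj}^2 .$$

**Lemma 4** (few exceptional rows)**.** *Let $\mathbf V$ be orthogonal, with at most $w$ nonzero entries in each row and column. Fix $\mathbf X$ and an integer $n\ge1$, and let $\mathbf D$ be a uniform sign matrix. With probability at least $1-d^{-n}$, fewer than $w^2n$ rows are exceptional for $(\mathbf{DVD},\mathbf X)$.*

*Proof.* The left factor $\mathbf D$ plays no role. By Hoeffding's inequality and a union bound over $j$, each row is exceptional with probability at most $2d^{-3}$. Rows of $\mathbf V$ with disjoint supports give independent events. The support of a row meets the supports of at most $w^2$ rows, itself included. So any $w^2n$ exceptional rows include $n$ with pairwise disjoint supports. This has probability at most $d^n(2d^{-3})^n\le d^{-n}$. ∎

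The next proof uses the sorting argument of [Krahmer and Ward, 2011].

**Lemma 5** (few rows carry little mass)**.** *Let $\|\mathbf W\|_{(q)}\le\rho$, fix $\mathbf X\in\mathbb R^{d\times d}$, and let $\mathbf D$ be a uniform sign matrix. With probability at least $1-d^{-q}$,*
$$\max_{|S|\le q}\|\mathbf P_S\mathbf{WDX}\|_F\le10\rho\sqrt{\log d}\,\|\mathbf X\|_F .$$

*Proof.* Let $\mathbf x$ be a nonzero column of $\mathbf X$, scaled to norm one. Sort its coordinates by decreasing magnitude into blocks $T_0,T_1,\dots$ of size $q$, the last possibly smaller. Let $\mathbf y$ be a unit vector with at most $q$ nonzero entries.

The block $T_0$ contributes at most $\rho$ to $|\mathbf y^\top\mathbf{WDx}|$. The other blocks contribute a sum of random signs with variance at most
$$\sum_{j\ge1}\|\mathbf x_{T_j}\|_\infty^2\,\|(\mathbf W^\top\mathbf y)_{T_j}\|^2\le\sum_{j\ge1}\frac{\|\mathbf x_{T_{j-1}}\|^2}{q}\,\rho^2\le\frac{\rho^2}q .$$
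This sum exceeds $4\rho\sqrt{\log d}$ in absolute value with probability at most $2d^{-8q}$.

Take a union bound over the $d$ columns and over $\frac12$-nets for all supports of size $q$, which have at most $(5d)^q$ points in total. With probability at least $1-d^{-q}$, we get $\|\mathbf P_S\mathbf{WDx}\|\le10\rho\sqrt{\log d}$ for all $|S|\le q$ and all normalized columns. Now rescale and sum the squares over the columns. ∎

### A.2 Two statements that improve each other

For $0<a<1$, consider the following statements.

- $\mathrm{Sub}(a)$: There are $\gamma,C>0$ such that a walk of length at least $Cd\log d$ whp satisfies $\|\mathbf Q\|_{(q)}\le d^{-2\gamma}$, where $q=\lfloor d^{1-a}\rfloor$.
- $\mathrm{Con}(a)$: For every $\delta>0$, the conclusion of Theorem 1 holds for some $C$, with the factor $d^\delta$ in place of $d^\epsilon$ and the range $1\le t\le d^{1-a}$.

A bound of the form (2) for one length implies the same bound for all greater lengths. Indeed, we can condition on the extra rotations and absorb them into $\mathbf A$.

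**Proposition 1.** *$\mathrm{Con}(a)$ implies $\mathrm{Sub}(2a/3)$.*

*Proof.* Let $1\le q_0\le d^{1-a}/4$ be an integer. Apply $\mathrm{Con}(a)$ with $t=4q_0$ to the matrices $\mathbf x\mathbf y^\top$, where $\mathbf x$ and $\mathbf y$ range over $\frac14$-nets of unit vectors on all supports of size $q_0$. There are at most $(9d)^{2q_0}\le d^{3q_0}$ pairs, so
$$\mathbb P\big(\mathcal G\text{ and }\|\mathbf Q\|_{(q_0)}>4d^\delta\sqrt{q_0/d}\big)\le d^{-q_0}.\tag{4}$$
Cutting a submatrix into blocks gives $\|\mathbf Q\|_{(q)}\le\lceil q/q_0\rceil\|\mathbf Q\|_{(q_0)}$; compare [Koiran and Zouzias, 2014]. Take $q_0=\lfloor d^{1-a}/4\rfloor$, $q=\lfloor d^{1-2a/3}\rfloor$ and $\delta=a/12$. Then whp
$$\|\mathbf Q\|_{(q)}=O(d^{a/3+\delta-a/2})=O(d^{-a/12}).\qquad∎$$

**Proposition 2.** *For $a\le2/3$, $\mathrm{Sub}(a)$ implies $\mathrm{Con}(6a/5)$.*

*Proof.* Take $\gamma$ and $q$ from $\mathrm{Sub}(a)$ and put $R=\lceil1/\gamma\rceil$. Fix any $\delta>0$ with $\delta\le\gamma$ and $R\delta\le a/5$. Define
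$$\kappa_r(t)=r\,d^\delta\sqrt{t/d}+d^{1/2-r\gamma}.$$
We prove the following claim by induction on $r=0,\dots,R$.

*Claim $r$. For a walk $\mathbf Q$ of some length $O(d\log d)$ there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that, for all planes, all $\mathbf A$ and all $1\le t\le d^{1-a-r\delta}$,*
$$\mathbb P_e\big(\mathcal G\text{ and }|\langle\mathbf A,\mathbf Q\rangle|>\kappa_r(t)\|\mathbf A\|_F\big)\le d^{-t}.$$

Claim $0$ is the Cauchy-Schwarz inequality. Claim $R$ proves the proposition, since $\kappa_R(t)\le(R+1)d^\delta\sqrt{t/d}\le d^{2\delta}\sqrt{t/d}$ and $\delta$ is arbitrarily small. Assume Claim $r$ for some $r<R$.

**Step 1: the good event.** Write $\mathbf Q=\mathbf Q'\mathbf V_m\cdots\mathbf V_1\mathbf W$ as a product of independent walks, chosen as follows.

- $\mathbf Q'$ satisfies Claim $r$ with an event $\mathcal G'$, and has length at least $d\log d$.
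- $\mathbf W$ is long enough for $\mathrm{Sub}(a)$.
- Each $\mathbf V_\ell$ has length $\lfloor\frac\delta{16}d\log d\rfloor$. The constant $m$ is so large that their total length is at least $2pd\log d$, where $p=\lceil3/\delta\rceil$.

Put $\mathbf U_\ell=\mathbf V_\ell\cdots\mathbf V_1\mathbf W$ and $\boldsymbol\Pi=(\mathbf V_m\circ\mathbf V_m)\cdots(\mathbf V_1\circ\mathbf V_1)$. Let $\mathcal G$ be the intersection of the following events:

(a) $\mathcal G'$ holds, and the planes of $\mathbf Q'$ form a connected graph.

(b) The planes of each $\mathbf V_\ell$ allow at most $w=d^{\delta/4}$ nonzero entries in each row and column.

(c) $\|\mathbf U_\ell\|_{(q)}\le d^{-2\gamma}$ for $\ell=1,\dots,m$.

(d) Every entry of $\boldsymbol\Pi$ is at most $d^{\delta-1}$.

Event (a) holds whp because a graph with $d\log d$ independent uniform edges is connected whp. Events (b) and (c) hold whp by Lemma 3 and $\mathrm{Sub}(a)$.

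For (d), take independent uniform sign matrices $\mathbf D_\ell$ and put $\mathbf Y=(\mathbf D_m\mathbf V_m\mathbf D_m)\cdots(\mathbf D_1\mathbf V_1\mathbf D_1)$. Averaging over one sign matrix at a time gives $\mathbb E_{\mathbf D}\mathbf Y_{ij}^2=\boldsymbol\Pi_{ij}$. By Lemma 1, $\mathbf Y$ has the law of a walk. Jensen's inequality and Lemma 2 give $\mathbb E\,\boldsymbol\Pi_{ij}^p=O(d^{-p})$. So each entry violates (d) with probability $O(d^{-3})$, and $\mathbb P(\mathcal G)\to1$.

Now fix the planes, a matrix $\mathbf A$ with $\|\mathbf A\|_F=1$, and $1\le t\le d^{1-a-(r+1)\delta}$. We may assume that the planes satisfy the conditions in (a) and (b), since otherwise $\mathcal G$ cannot occur.

**Step 2: deleting exceptional rows.** Put $\mathbf X_0=\mathbf W\mathbf A^\top\mathbf Q'$. For $\ell=1,\dots,m$, let $S_\ell$ be the set of exceptional rows for $(\mathbf V_\ell,\mathbf X_{\ell-1})$, and put
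$$\mathbf X_\ell=(\mathbf I-\mathbf P_{S_\ell})\mathbf V_\ell\mathbf X_{\ell-1}.$$
The matrix $\mathbf X_{\ell-1}$ is independent of $\mathbf V_\ell$. Apply Lemmas 1 and 4 with $n=\lceil2t\rceil$. Except with probability $md^{-2t}$,
$$|S_\ell|\le q':=\lfloor3td^{\delta/2}\rfloor\le q\qquad(\ell=1,\dots,m).\tag{5}$$
For any tuple $T=(T_1,\dots,T_m)$ of sets of coordinates, define
$$\boldsymbol\Delta_T=\mathbf U_m-(\mathbf I-\mathbf P_{T_m})\mathbf V_m\cdots(\mathbf I-\mathbf P_{T_1})\mathbf V_1\mathbf W .$$
With $S=(S_1,\dots,S_m)$, cyclicity of the trace gives
$$\langle\mathbf A,\mathbf Q\rangle=\mathrm{tr}(\mathbf U_m\mathbf A^\top\mathbf Q')=\mathrm{tr}\,\mathbf X_m+\langle\mathbf A\boldsymbol\Delta_S^\top,\mathbf Q'\rangle.\tag{6}$$

**Step 3: the surviving part.** By construction, entrywise,
$$\mathbf X_\ell\circ\mathbf X_\ell\le8\log d\;(\mathbf V_\ell\circ\mathbf V_\ell)(\mathbf X_{\ell-1}\circ\mathbf X_{\ell-1}).$$
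Since $\|\mathbf X_0\|_F=1$, on event (d) we have
$$\sum_i(\mathbf X_m)_{ii}^2\le(8\log d)^m\sum_{i,l}\boldsymbol\Pi_{il}(\mathbf X_0)_{li}^2\le(8\log d)^md^{\delta-1}.$$
Replace $\mathbf Q'$ by $\mathbf Q'\mathbf D$, where $\mathbf D$ is a uniform sign matrix of determinant one. By Lemma 1 this preserves the law of $\mathbf Q'$. It leaves every $S_\ell$ unchanged and turns $\mathbf X_m$ into $\mathbf X_m\mathbf D$.

Conditioning independent signs on their product at most doubles probabilities. Hoeffding's inequality therefore shows that, except with probability $4d^{-2t}$,
$$|\mathrm{tr}\,\mathbf X_m|\le2\sqrt{t\log d}\,\Big(\sum_i(\mathbf X_m)_{ii}^2\Big)^{1/2}.$$
On $\mathcal G$, the right side is at most $d^\delta\sqrt{t/d}$.

**Step 4: the deleted part is small.** Telescoping gives
$$\boldsymbol\Delta_T=\sum_{\ell=1}^m\big[(\mathbf I-\mathbf P_{T_m})\mathbf V_m\cdots(\mathbf I-\mathbf P_{T_{\ell+1}})\mathbf V_{\ell+1}\big]\,\mathbf P_{T_\ell}\mathbf U_\ell,$$
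where the bracket is the identity for $\ell=m$. Each bracket has operator norm at most one.

By Lemma 1, $\mathbf U_\ell$ has the law of $\mathbf D\mathbf U_\ell\mathbf D$, and this conjugation preserves $\|\mathbf U_\ell\|_{(q)}$. So Lemma 5 applies to each $\mathbf U_\ell$, with $\mathbf X=\mathbf A^\top$. On $\mathcal G$, except with probability $md^{-q}\le md^{-2t}$, every tuple with all $|T_\ell|\le q$ satisfies
$$\|\mathbf A\boldsymbol\Delta_T^\top\|_F\le\sum_\ell\|\mathbf P_{T_\ell}\mathbf U_\ell\mathbf A^\top\|_F\le10m\,d^{-2\gamma}\sqrt{\log d}\le d^{-\gamma}.\tag{7}$$

**Step 5: the induction.** The tuple $S$ depends on $\mathbf Q'$. However, for each fixed $T$, the matrix $\mathbf A\boldsymbol\Delta_T^\top$ is independent of the angles of $\mathbf Q'$. There are at most $d^{2mq'}$ tuples with all $|T_\ell|\le q'$.

Condition on $\mathbf W,\mathbf V_1,\dots,\mathbf V_m$, and apply Claim $r$ to each of these tuples with $t'=td^\delta\le d^{1-a-r\delta}$. On $\mathcal G'$, except with probability $d^{2mq'-t'}\le d^{-2t}$, all of them satisfy
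$$|\langle\mathbf A\boldsymbol\Delta_T^\top,\mathbf Q'\rangle|\le\kappa_r(t')\,\|\mathbf A\boldsymbol\Delta_T^\top\|_F .$$
Combine this with (5), (6), (7) and Step 3. On $\mathcal G$, except with probability $(2m+5)d^{-2t}\le d^{-t}$,
$$|\langle\mathbf A,\mathbf Q\rangle|\le d^\delta\sqrt{t/d}+d^{-\gamma}\kappa_r(td^\delta)\le\kappa_{r+1}(t).$$
The last inequality uses $\delta/2\le\gamma$. This proves Claim $r+1$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Lemma 2 with $p=18$ and Markov's inequality show that whp all entries of a walk of length at least $36d\log d$ are at most $d^{-5/12}$ in absolute value. Then $\|\mathbf Q\|_{(q)}\le qd^{-5/12}\le d^{-1/12}$ for $q\le d^{1/3}$. So $\mathrm{Sub}(2/3)$ holds.

For $a\le2/3$, Propositions 2 and 1 give
$$\mathrm{Sub}(a)\ \Rightarrow\ \mathrm{Con}(6a/5)\ \Rightarrow\ \mathrm{Sub}(4a/5).$$
After finitely many repetitions we obtain $\mathrm{Con}(a)$ for some $a\le\epsilon$. Taking $\delta=\epsilon$ proves Theorem 1.

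The corollary is trivial for $q\ge d^{1-2\epsilon}$. For smaller $q$, use (4) with $a\le\epsilon$ and $\delta=\epsilon/2$, and sum over $q_0=q$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 2

*Part 1.* Let the oracle answer $0$ whenever $|\langle\mathbf A,\mathbf Q\rangle|\le\tau$, and answer truthfully otherwise. Fix the planes and the random bits of the algorithm, and run it with all answers equal to zero. This gives a list of queries and an output $\mathbf M$, none of which depends on $\theta^*$. If $\mathbf M\ne0$, append $\mathbf M/\|\mathbf M\|_F$ to the list.

Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$ and $t=d^{\nu-\epsilon}$. The threshold in (2) is then $\tau\|\mathbf A\|_F$. Except with probability $o(1)+(e^t+1)d^{-t}$, every matrix on the list has correlation at most $\tau$ with $\mathbf Q$ in absolute value. In that case the true run equals the simulated one, and
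$$\|\mathbf M-\mathbf Q\|_F^2\ge\|\mathbf M\|_F^2-2\tau\|\mathbf M\|_F+d\ge d-\tau^2 .$$

*Part 2.* Split the $d^2$ entries into $\lceil d^2/n\rceil$ blocks of size at most $n=\lceil d^\nu\log d\rceil$. Query a $\frac12$-net of the unit sphere of each block, and output any matrix consistent with the answers. Its error on each block is at most $4\tau$. The total squared error is $O(d/\log d)$, and at most $d^25^n$ queries are used.

*Part 3.* Apply Lemma 3 with $\alpha=(1-\nu)/2$. Query the at most $d^{1+\alpha}$ positions that the planes allow, and set all other entries to zero. The squared error is at most $\tau^2d^{1+\alpha}=d^{\nu+\alpha}=o(d)$. ∎

### B.2 The plateau

Let $\Gamma(\theta)=\sup_{\|\mathbf z\|_\infty\le1}\|\nabla_\theta\sum_iz_iv_i(\theta)\|$. By the derivative bound in Section 2, $\|\nabla_\theta F\|\le B\,\Gamma(\theta)$ whenever $\|\mathbf s\|_\infty\le B$.

**Lemma 6.** *For every $\eta\in(0,1)$ there is $C$ such that, for $k\ge Cd\log d$, there is an event $\mathcal G$, determined by the planes and $\theta^*$, with $\mathbb P(\mathcal G)\to1$ and the following property. For all planes and every fixed $\theta$,*
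$$\mathbb P_e\big(\mathcal G\text{ and }\Psi(\theta)>d^\eta\big)\le\exp(-d^{1-\eta}).$$
*If $k\le d^{1+o(1)}$, the same holds with $\max\{\Psi(\theta),\Gamma(\theta)\}$ in place of $\Psi(\theta)$.*

*Proof.* Use Theorem 1 with $\delta=\eta/10$ in place of $\epsilon$ and $t=d^{1-\delta}$. The threshold in (2) is then $d^{\delta/2}\|\mathbf A\|_F$. Put $n=\lfloor t\rfloor$. Split the coordinates of $\mathbb R^d$ and $\mathbb R^k$ into $\lceil d/n\rceil$ and $\lceil k/n\rceil$ blocks of size at most $n$.

We have $\sum_iz_iv_i=\langle\mathrm{diag}(\mathbf z)\mathbf G(\theta),\mathbf Q\rangle$ and $\|\mathrm{diag}(\mathbf z)\mathbf G(\theta)\|_F=\|\mathbf z\|$. Take a $\frac12$-net in each block of $\mathbb R^d$. On $\mathcal G$, except with probability $d\,5^nd^{-t}$, each block of $(v_i)$ has norm at most $2d^{\delta/2}$. Then $\Psi=O(d^{2\delta})$.

For $\Gamma$, call a subsequence of planes a *chain* if its consecutive members intersect. The expected number of chains of length $L$ is at most
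$$\binom kL(4/d)^{L-1}\le d\Big(\frac{4ek}{dL}\Big)^L .$$
For $L=\lceil30k/d\rceil$ this is at most $de^{-L}=o(1)$. Add to $\mathcal G$ the event that there is no such chain.

Group the rotations by the length of the longest chain ending at them. This writes $\mathbf G(\theta)$ as a product of at most $L$ layers, each made of rotations in disjoint planes. Differentiating layer by layer and using the Cauchy-Schwarz inequality, the derivative in direction $\mathbf h$ satisfies $\|\partial_{\mathbf h}\mathbf G\|_F\le\sqrt{2L}\,\|\mathbf h\|$. Hence
$$\|\mathrm{diag}(\mathbf z)\,\partial_{\mathbf h}\mathbf G\|_F\le\sqrt{2L}\,\|\mathbf z\|_\infty\|\mathbf h\| .$$
The quantity $\Gamma$ is the norm of the bilinear form $\langle\mathrm{diag}(\mathbf z)\partial_{\mathbf h}\mathbf G,\mathbf Q\rangle$ on $\ell_\infty\times\ell_2$. Take $\frac14$-nets for each pair of blocks. On $\mathcal G$, except with probability $dk\,81^nd^{-t}$,
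$$\Gamma\le\lceil d/n\rceil\lceil k/n\rceil\cdot2\sqrt{2L}\,d^{\delta/2}\le d^{5\delta/2+o(1)}.$$
Both bounds are below $d^\eta$, and the failure probabilities sum to at most $e^{-t}$. ∎

### B.3 Proof of Theorem 3

Use Lemma 6 with $\eta=\epsilon/2$. Let $\mathcal E=\{\theta:\max(\Psi(\theta),\Gamma(\theta))>d^\eta\}$ and $p_0=\exp(-d^{1-\eta})$. Set $\mathbf u_n=0$ from the first visit to $\mathcal E$ onwards. This does not change the time of that visit. The modified process always satisfies $\|\mathbf u_n\|\le\sigma^2\omega$, where $\omega=B\beta d^\eta/2$ and $\omega^2=O(d^{1-\epsilon})$.

Fix $n$ and let $H$ be the event $\mathcal G\cap\{\theta_n\in\mathcal E\}$. We change measure only over the last stretch of steps, which is long enough for the noise alone to mix. Put $N=\lceil2\sigma^{-2}\log k\rceil$, $n_0=\max\{n-N,0\}$ and
$$\Lambda=\prod_{j=n_0}^{n-1}\exp\Big(-\frac{\mathbf u_j^\top\boldsymbol\xi_j}{\sigma}-\frac{\|\mathbf u_j\|^2}{2\sigma^2}\Big).$$
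Under the probability measure $\tilde{\mathbb P}=\Lambda\mathbb P$, the increments $\mathbf u_j+\sigma\boldsymbol\xi_j$ for $n_0\le j<n$ are independent $\mathcal N(0,\sigma^2\mathbf I)$ vectors. They are also independent of $(e,\theta^*,\theta_{n_0})$, whose law is unchanged.

Conditioning on one step at a time gives $\mathbb E\Lambda^{-1}\le\exp(N\sigma^2\omega^2)\le\exp(3\omega^2\log k)$. By the Cauchy-Schwarz inequality,
$$\mathbb P(H)^2\le\tilde{\mathbb P}(H)\exp(3\omega^2\log k).$$

If $n_0=0$, then under $\tilde{\mathbb P}$ the point $\theta_n$ is independent of $\theta^*$ given the planes. Lemma 6 gives $\tilde{\mathbb P}(H)\le p_0$.

If $n_0>0$, each coordinate of $\theta_n-\theta_{n_0}$ is a wrapped Gaussian with variance parameter at least $2\log k$. Its density with respect to the uniform measure is at most $1+2\sum_{j\ge1}k^{-j^2}\le1+3/k$. So $\theta_n$ has conditional density at most $e^3$. Lemma 6 and Fubini's theorem give $\tilde{\mathbb P}(H)\le e^3p_0$.

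In both cases,
$$\mathbb P(H)\le\exp\big(-\tfrac12d^{1-\epsilon/2}+O(d^{1-\epsilon}\log d)\big).$$
A union bound over $n\le\exp(d^{1-\epsilon})$ finishes the proof. ∎

### B.4 Proof of Theorem 4

Use Lemma 6 with $\eta=\epsilon/3$, and let $\mathcal E=\{\theta:\Psi(\theta)>d^\eta\}$. Fix the planes and the teacher. Let $\mu_n$ be the sub-probability law of $\theta_n$ on the event that $\theta_0,\dots,\theta_n\notin\mathcal E$, and put $\beta_0=0$.

We claim that $\mu_n\le e^{\beta_n\Psi/2}d\theta$. This is clear for $n=0$. Since $\Psi\ge0$ and the schedule is nondecreasing, the claim for $n-1$ gives $\mu_{n-1}\le e^{\beta_n\Psi/2}d\theta$. Step $n$ preserves the measure on the right, and discarding $\mathcal E$ only removes mass. This proves the claim.

The measure $\mu_n$ vanishes on $\mathcal E$, so its density is at most $\exp(d^{1-2\epsilon/3})$. The proposal kernel preserves $d\theta$, and the chain can enter $\mathcal E$ only by proposing a point of $\mathcal E$. So the probability of a first visit at any given time is at most $\exp(d^{1-2\epsilon/3})\int_{\mathcal E}d\theta$.

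By Lemma 6 and Fubini's theorem, $\mathbb E\big[\mathbf 1_{\mathcal G}\int_{\mathcal E}d\theta\big]\le\exp(-d^{1-\epsilon/3})$. The probability of a visit within $\exp(d^{1-\epsilon})$ steps is therefore at most
$$\mathbb P(\mathcal G^c)+2\exp\big(d^{1-\epsilon}+d^{1-2\epsilon/3}-d^{1-\epsilon/3}\big)=o(1).\qquad∎$$
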